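# How Much Flatness Can an Optimizer Learn? The Exact Threshold for Hessian-Regularized Learning to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

In flatness-aware learning to optimize (L2O), an optimizer is meta-trained on the loss plus $\lambda$ times a norm of the Hessian at its last iterate. We ask how close any optimizer, however it was trained, can come to the minimum of this objective on an unseen task. For convex losses with a $\rho$-Lipschitz Hessian and small $\lambda$, the answer is $\frac{\rho}{3}(2\lambda)^{3/2}$, including the constant. An explicit gradient rule approaches this error in polynomially many steps. Any smaller constant requires exponentially many steps in the dimension, and is NP-hard to attain even when the formula of the loss is given. The threshold is the same for the top eigenvalue, the mean eigenvalue and every other normalized orthogonally invariant norm. A $\rho_4$-Lipschitz third derivative gives the threshold $\rho_4\lambda^2/3$, and bounds on further derivatives do not improve the exponent. In contrast, the local entropy objective can be minimized to any accuracy in polynomially many steps.

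## 1 Introduction

Learning to optimize trains an update rule, the **optimizer**, on a collection of losses, the **optimizees** (Andrychowicz et al., 2016). Yang et al. (2023) proposed to teach the optimizer a preference for flat solutions. They score its last iterate by one of the objectives

$$L(\theta)+\lambda\|\nabla^2L(\theta)\|\qquad\text{or}\qquad L(\theta)-\lambda G(\theta;\gamma),$$

where $G(\theta;\gamma)=\log\int \exp(-L(\theta')-\frac\gamma2\|\theta-\theta'\|^2)\,d\theta'$ is the local entropy of Chaudhari et al. (2019). Their experiments also use the Hessian trace. They relate the two penalties for smooth convex losses and regard them as equivalent measures of flatness.

The penalty is used only during meta-training. On a new optimizee, the optimizer must find a flat point from what it observes along its trajectory. The Hessian objective is nonconvex even when $L$ is convex, so this may be impossible. We therefore ask:

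*With unlimited capacity and meta-training data, how well can an optimizer do on these objectives on an unseen task?*

### 1.1 Main Contributions

We answer the question for the class of convex losses on which Yang et al. compare the two penalties.

- **An exact threshold.** The best excess Hessian objective attainable in polynomially many steps is $\frac{\rho}{3}(2\lambda)^{3/2}$, up to a factor that tends to one as $\lambda\to0$ (Theorems 1 and 2). The same constant is the threshold of NP-hardness (Theorem 3). For the flattest point within $\epsilon$ of the minimal loss, the threshold on excess sharpness is $(6\rho^2\epsilon)^{1/3}$ (Corollary 1).

- **The effect of stronger assumptions.** We find the exact constant when one more derivative is bounded, and show that further derivatives leave the error at order $\lambda^2$ (Theorem 4). For strongly convex losses with a Lipschitz Hessian and small $\lambda$, gradient descent on the loss alone is worst-case optimal up to a universal factor (Proposition 1).

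- **A separation of the two penalties.** The entropy objective has no such threshold (Proposition 2).

## 2 Related Work

**Learning to Optimize.** Yang et al. (2023) bound the test loss of a flatness-trained optimizer in terms of discrepancies between the training and test tasks. We study a different quantity, the value of the meta-objective on the test task. We use their objectives and hypotheses, but none of their theorems.

**Finding Flat Minima.** Most guarantees describe the dynamics near a minimum or a manifold of minima (Wen et al., 2023; Ahn et al., 2024; Caporali et al., 2026; Eisen and Dagan, 2026). The closest result we know is the global guarantee of L. Zhang et al. (2025). They treat the trace penalty for convex losses with a Lipschitz third derivative, and observe that the objective is close to a convex smoothing of the loss. In the notation of Section 3.1, their bound for a zeroth-order method retains a term of at least

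$$\tfrac23\rho_4\lambda^2+\frac{p\rho_3^2}{6\rho_2}\lambda^2$$

however long the method runs. We show that the optimal term is $\frac13\rho_4\lambda^2$, for every invariant norm. Our rule uses gradients, each of which can be approximated from $p+1$ function values. It combines their observation with the symmetric two-point perturbation of H. Zhang et al. (2024), adapted here to the norm. The matching lower bounds are our main contribution.

**Approximately Convex Optimization.** Belloni et al. (2015) and Risteski and Li (2016) minimize functions that are uniformly close to convex ones. El Halabi and Jegelka (2020) prove that a subgradient method is optimal for approximately submodular minimization. Hardness results for such general perturbations do not directly apply here, since our perturbation must be the Hessian norm of the convex function being queried. We use the classical device of hiding a region from local queries (Nemirovski and Yudin, 1983), and the Motzkin–Straus theorem.

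## 3 The Threshold for Hessian-Regularized L2O

### 3.1 Preliminary

Write $[f]_0=\sup|f|$. For $j\ge1$, let $[f]_j$ be the Lipschitz constant of $\nabla^{j-1}f$ in operator norm. Let $B_R$ be the closed Euclidean ball of radius $R$ about the origin.

**Assumption 1 (of order $K\ge3$).** The loss $L:\mathbb R^p\to[0,\infty)$ is convex, and $[L]_j\le\rho_j$ for $1\le j\le K$, where the $\rho_j$ are positive constants.

The case $K=3$ is the hypothesis of Theorem 1 of Yang et al. (2023).

Let $N$ be a matrix norm with $N(I)=1$ and $N(UAV)=N(A)$ for orthogonal $U,V$. We use three standard facts:

- $N(A)\le\|A\|$ for every $A$.
- $N$ is monotone on positive semidefinite matrices.
- $N(A)\ge\operatorname{tr}A/p$ for $A\succeq0$.

Define the sharpness, the objective and the excess by

$$s(\theta)=N(\nabla^2L(\theta)),\qquad F=L+\lambda s,\qquad \mathcal E(\theta)=F(\theta)-\min_{B_R}F .$$

The main examples of $s$ are the top and the mean eigenvalue. For the unnormalized trace, replace $\lambda$ by $p\lambda$.

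A **$T$-query optimizer** is any randomized procedure that adaptively queries $T$ points of $\mathbb R^p$ and then outputs a point $\hat\theta$. A query returns the value of $L$ and every derivative that exists there. This covers every learned update rule that runs for $T$ steps on such information. Our upper bounds use only values and gradients.

Finally, put $r=\sqrt{2\lambda}$ and $\Phi_k=2\rho_kr^k/k!$, so that

$$\Phi_3=\frac{\rho_3}{3}(2\lambda)^{3/2},\qquad \Phi_4=\frac{\rho_4}{3}\lambda^2 .$$

### 3.2 An Update Rule That Reaches the Threshold

A **$\tau$-probe** at $\theta$ is a random vector $v$ with $\|v\|\le r$ such that

$$\tfrac12\mathbb E\,v^\top Av\le\lambda N(A)\ \text{ for all }A\succeq0,\qquad \tfrac12\mathbb E\,v^\top\nabla^2L(\theta)v\ge\lambda s(\theta)-\tau. \tag{1}$$

Start from $\theta^0=0$. At step $t$, draw a fresh probe $v^t$ at $\theta^t$ and set

$$g^t=\tfrac12\big(\nabla L(\theta^t+v^t)+\nabla L(\theta^t-v^t)\big),\qquad \theta^{t+1}=\Pi_{B_R}(\theta^t-\eta g^t), \tag{2}$$

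where $\Pi_{B_R}$ is the projection onto $B_R$.

**Theorem 1 (Attainable Excess).** *Let Assumption 1 hold with order $k\in\{3,4\}$. Run (2) for $S$ steps with $1/\eta=\rho_2+2\lambda\rho_3\sqrt S/R$, and draw $\hat\theta$ uniformly from $\theta^1,\dots,\theta^S$. Then*

$$\mathbb E\,\mathcal E(\hat\theta)\le\Phi_k+\tau+\frac{\rho_2R^2}{2S}+\frac{2\lambda\rho_3R}{\sqrt S}.$$

*A $\tau$-probe costs no queries for the mean eigenvalue, $O(1+\lambda\rho_2\tau^{-1}\log 2p)$ gradients for the top eigenvalue, and $p+1$ gradients for a general $N$.*

The last three terms can be made arbitrarily small. The term $\Phi_k$ comes from a finite-difference approximation, so one might expect a better rule to remove it. We show next that no efficient rule does.

### 3.3 No Learned Optimizer Does Better

**Theorem 2 (Exact Query Threshold).** *Let $k\in\{3,4\}$ and $\delta\in(0,1)$. There are $C,c>0$, depending only on $\delta$, with the following property. Suppose*

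$$p\ge C,\qquad R\ge Cr,\qquad \rho_j\ge C\rho_kr^{k-j}\quad(1\le j<k). \tag{3}$$

*Then there is a finite family of losses satisfying Assumption 1 with order $k$ such that, for every $N$ and every $T$-query optimizer, a uniformly drawn member satisfies*

$$\mathbb P\big[\mathcal E(\hat\theta)\ge(1-\delta)\Phi_k\big]\ge1-(T+1)e^{-cp}.$$

For fixed $R$ and $\rho_j$, the conditions on $r$ hold for all $\lambda$ below a bound that does not depend on $p$.

The task distribution is fixed before the optimizer is chosen. The theorem therefore applies after meta-training on any number of independent tasks from that same distribution. An optimizer can have zero excess on its training task by memorizing the minimizer, and still incur nearly all of $\Phi_k$ on the next task.

The constants match for the following reason. Take $r=\rho_k=1$ and

$$a_0(y)=\frac1{k!}\Big(\|y\|^k-\frac k2\|y\|^2+\frac{k-2}2\Big). \tag{4}$$

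This function is nonnegative, vanishes on the unit sphere, and has the largest Taylor remainder allowed. Passing from the cross-section $\frac h2\|y\|^2-a_0$ to $\frac h2\|y\|^2+a_0$ lowers the objective at $y=0$ by exactly $2/k!$. It also never lowers the loss. This is what lets a convex function make the passage inside a small hidden region.

The obstruction remains when the optimizer can read the whole task.

**Theorem 3 (Exact Computational Threshold).** *Fix $k\in\{3,4\}$, $\delta\in(0,1)$ and a norm $N$ in each dimension. There is a class of explicit losses, with values and gradients computable to any precision in polynomial time, on which it is NP-hard to find a point with $\mathcal E<(1-\delta)\Phi_k$ from the formula of the loss. These losses satisfy Assumption 1 with order $k$. The parameters $\lambda,\rho_1,\dots,\rho_k$ are constants, and $R$ is polynomial in $p$.*

On these instances, Theorem 1 reaches $(1+\delta)\Phi_k$ with polynomially many gradients.

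### 3.4 The Flattest Approximate Minimizer

The threshold also has a form without a penalty weight. Define

$$\Theta_\epsilon=\{\theta\in B_R:L(\theta)\le\min_{B_R}L+\epsilon\},\qquad \Gamma_3=(6\rho_3^2\epsilon)^{1/3},\qquad\Gamma_4=(4\rho_4\epsilon/3)^{1/2}.$$

**Corollary 1 (Threshold for Sharpness).** *Let Assumption 1 hold with order $k\in\{3,4\}$, and define $r$ by $\epsilon=(k-2)\rho_kr^k/k!$.*

*(a) For every $\delta>0$, polynomially many queries suffice to output $\hat\theta\in\Theta_\epsilon$ with $\mathbb E\,s(\hat\theta)\le\min_{\Theta_\epsilon}s+(1+\delta)\Gamma_k$.*

*(b) Under (3), on the family of Theorem 2, a $T$-query optimizer outputs a point of $\Theta_\epsilon$ with $s(\hat\theta)<\min_{\Theta_\epsilon}s+(1-\delta)\Gamma_k$ with probability at most $(T+1)e^{-cp}$.*

Here and below, "polynomially many" means polynomial in $p$, the positive parameters and their reciprocals.

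## 4 Smoothness, Strong Convexity and Local Entropy

The exponents $3/2$ and $2$ suggest an error of order $\lambda^{K/2}$ under Assumption 1 with order $K$, since higher-order finite differences approximate $F$ that well. This is false.

**Theorem 4 (Saturation).** *Let $K\ge4$. There is $c>0$, depending only on $K,R,\rho_1,\dots,\rho_K$, with the following property. For all $0<\lambda\le c$ and $p\ge2$, there is a finite family satisfying Assumption 1 with order $K$ on which, for every $N$ and every $T$-query optimizer,*

$$\mathbb P\big[\mathcal E(\hat\theta)\ge c\lambda^2\big]\ge1-(T+1)e^{-\lfloor p/2\rfloor/32}.$$

Higher-order difference formulas have negative weights, so they do not preserve convexity. Positive averaging operators are classically limited in their order of approximation (Korovkin, 1960). Theorem 4 shows that here such a limit binds every efficient algorithm.

The next result gives the order of the threshold without the conditions (3), and allows strong convexity.

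**Proposition 1 (All Parameter Regimes).** *Consider nonnegative $\mu$-strongly convex losses with $[L]_2\le\rho_2$ and $[L]_3\le\rho_3$, where $0\le\mu\le\rho_2/2$. Let*

$$\ell=\min\{\sqrt\lambda,\ R,\ \rho_2/\rho_3,\ \lambda\rho_3/\mu\}.$$

*Polynomially many queries give $\mathbb E\,\mathcal E\le3\lambda\rho_3\ell$. Conversely, on some finite family, every $T$-query optimizer has $\mathcal E\ge c\lambda\rho_3\ell$ with probability at least $1-(T+1)e^{-p/18}$, where $c>0$ is universal.*

When $\ell<\sqrt\lambda$, projected gradient descent on $L$ alone attains the upper bound. This includes the case $\lambda<\mu^2/\rho_3^2$. In that regime, flatness-aware meta-training can improve the worst-case excess by at most a constant factor.

The entropy objective behaves differently. The following statement is a consequence of standard results on log-concavity.

**Proposition 2 (No Threshold for Local Entropy).** *Under Assumption 1, for all $\lambda,\gamma,\tau>0$, polynomially many gradients suffice to minimize $L-\lambda G(\cdot;\gamma)$ over $B_R$ to expected error $\tau$.*

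Thus, on the same family of tasks, one meta-objective can be solved to any accuracy and the other cannot.

## 5 Conclusion

We determined how well any optimizer can minimize a Hessian-regularized objective on unseen smooth convex tasks. A symmetric two-point rule attains the best possible constant, and neither meta-training nor access to the formula of the loss improves it in the worst case. Particular task distributions may be easier. We have not determined the optimal number of steps above the threshold, and our results concern flatness rather than test error.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Proof of Supporting Lemmas

**Lemma 1.** *Probes exist at the costs stated in Theorem 1.*

*Proof.* Let $H=\nabla^2L(\theta)$, and let $\sigma_1,\dots,\sigma_p$ be independent random signs.

*Mean eigenvalue.* The vector $v=r\sigma/\sqrt p$ satisfies (1) with $\tau=0$.

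*General norm.* Finite differences of $p+1$ gradients give a matrix $\hat H\succeq0$ with $\|\hat H-H\|\le\tau/(2\lambda)$. By duality for symmetric gauge functions, there is $Z=\sum_i z_ie_ie_i^\top\succeq0$, diagonal in an eigenbasis of $\hat H$, with $\langle Z,\hat H\rangle=N(\hat H)$ and $\langle Z,\cdot\rangle\le N$. Then $\operatorname{tr}Z\le1$ and $\langle Z,H\rangle\ge N(H)-\tau/\lambda$. Take $v=r\sum_i\sigma_i\sqrt{z_i}\,e_i$.

*Top eigenvalue.* We use the power method with a random start (Kuczyński and Woźniakowski, 1992). Let $A=I+H/\rho_2$, so that $I\preceq A\preceq2I$. Let $z$ be uniform on the unit sphere, and let $z_1$ be its component along a top eigenvector. The sequence $m_j=z^\top A^jz$ is log-convex, with $m_0=1$. Hence $\hat z=A^Jz/\|A^Jz\|$ satisfies

$$\hat z^\top A\hat z=\frac{m_{2J+1}}{m_{2J}}\ge m_{2J}^{1/(2J)}\ge\|A\|\,|z_1|^{1/J}\ge\|A\|-\frac2J\log\frac1{|z_1|}.$$

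Writing $z$ as a normalized Gaussian vector gives $\mathbb E\log(1/|z_1|)\le\frac12\log p+1$. Therefore $r\hat z$ is a $\tau/2$-probe once $J\ge2\lambda\rho_2(\log p+2)/\tau$.

Now replace each product with $H$ by a gradient difference over a displacement of length $\zeta$. This changes each factor $A$ by a matrix of norm at most $e=\rho_3\zeta/(2\rho_2)$, and so changes $A^Jz$ by at most $(2+e)^J-2^J$. Since $\|A^Jz\|\ge1$, a small enough $\zeta$, depending only on the parameters, gives a $\tau$-probe. ∎

**Lemma 2.** *Let $v$ be a $\tau$-probe at $\theta$, and let $g=\frac12(\nabla L(\theta+v)+\nabla L(\theta-v))$. Then $\|g-\nabla L(\theta)\|\le\lambda\rho_3$, and for every $\theta^\circ$,*

$$F(\theta)-F(\theta^\circ)\le\mathbb E\langle g,\theta-\theta^\circ\rangle+\Phi_k+\tau.$$

*Proof.* The first claim is Taylor's formula for $\nabla L$, in which the terms linear in $v$ cancel.

The function $f_v(z)=\frac12(L(z+v)+L(z-v))$ is convex, and $\nabla f_v(\theta)=g$. Odd Taylor terms cancel again, so for all $z$,

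$$\big|f_v(z)-L(z)-\tfrac12v^\top\nabla^2L(z)v\big|\le\rho_kr^k/k!=\Phi_k/2.$$

By (1), $\mathbb Ef_v(\theta)\ge F(\theta)-\tau-\Phi_k/2$ and $\mathbb Ef_v(\theta^\circ)\le F(\theta^\circ)+\Phi_k/2$. Combine these with $f_v(\theta)-f_v(\theta^\circ)\le\langle g,\theta-\theta^\circ\rangle$. ∎

### A.2 Proof of Theorem 1

Let $\theta^\circ$ minimize $F$ on $B_R$. Put $d=\theta^{t+1}-\theta^t$ and $D_t=\|\theta^t-\theta^\circ\|^2$. The function $s$ is $\rho_3$-Lipschitz, so the first claim of Lemma 2 gives

$$F(\theta^{t+1})\le F(\theta^t)+\langle g^t,d\rangle+\tfrac{\rho_2}2\|d\|^2+2\lambda\rho_3\|d\|.$$

The projection satisfies $2\eta\langle g^t,\theta^{t+1}-\theta^\circ\rangle\le D_t-D_{t+1}-\|d\|^2$. Add the second claim of Lemma 2 and maximize over $\|d\|$ to obtain

$$\mathbb E\,\mathcal E(\theta^{t+1})\le\Phi_k+\tau+\frac{\mathbb E(D_t-D_{t+1})}{2\eta}+\frac{2\lambda^2\rho_3^2}{1/\eta-\rho_2}.$$

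Average over $t$, use $D_0\le R^2$, and substitute $\eta$. ∎

## B Proof of Theorems 2, 3 and 4

Fix a nonincreasing piecewise polynomial $\chi\in C^K(\mathbb R)$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

By a theorem of Banach, a symmetric multilinear form on Euclidean space attains its norm on the diagonal. We may therefore bound derivatives along lines. In particular, the $j$-th derivative of $\|y\|$ has norm at most $C_j\|y\|^{1-j}$ in every dimension. No constant below depends on a dimension.

Write $\theta=(x,y)\in\mathbb R^m\times\mathbb R^n$. Let $\vartheta$ be the $N$-norm of the orthogonal projection onto the $y$-space, so that $n/p\le\vartheta\le1$.

### B.1 Proof of Supporting Lemmas

We first build a bounded switch $\psi$ and a convex function $W$ that compensates for its nonconvexity. The function $W$ does not reveal where the switch is on.

**Lemma 3.** *Let $\delta\in(0,1)$ and $D\ge1$, and put $w=\delta/(2(K+1)D)$. Let $b$ be a convex polynomial on $\mathbb R^m$ with $b(0)<0$, with $b\le1$ on $B_1$, and with $\|\nabla^jb\|\le D$ on $B_2$ for $1\le j\le K$. There are $C^K$ functions $\psi:\mathbb R^m\to[0,1]$ and $W\ge0$ such that:*

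1. *$\psi$ vanishes outside the closed set $X_b=\{x:\|x\|\le1+2w,\ b(x)\ge0\}$.*
2. *$\psi(x)\ge1-\delta$ if $x\in B_1$ and $b(x)=1$.*
3. *$W$ is convex, vanishes on $B_1$, and depends on $b$ only through $D$.*
4. *$\nabla^2\psi+\nabla^2W\succeq\frac12\nabla\psi\nabla\psi^\top$.*
5. *For fixed $K$ and $1\le j\le K$, both $[\psi]_j$ and $[W]_j$ are bounded by a polynomial in $D/\delta$.*

*Proof.* Let $\tilde b=b/(1+2wD)$, so that $\tilde b\le1$ on $B_{1+2w}$. Define

$$\psi(x)=\tilde b(x)_+^{K+1}\,\chi\big((\|x\|-1)/w\big).$$

Property 1 and the bounds on $\psi$ follow directly. Property 2 follows from $(1+\frac{\delta}{K+1})^{-(K+1)}\ge1-\delta$.

Let $\omega$ vanish on $(-\infty,0]$ and satisfy $\omega''(t)=t_+^K(1-t)_+^K$. Set $W(x)=A\,\omega(\|x\|-1)$, which has property 3. It remains to choose $A$ and check property 4.

On $B_{1+w}$, convexity of $b$ and $\tilde b\le1$ give

$$\nabla^2\psi\succeq K(K+1)\tilde b_+^{K-1}\nabla\tilde b\nabla\tilde b^\top\succeq\tfrac K{K+1}\nabla\psi\nabla\psi^\top.$$

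Outside $B_{1+2w}$ we have $\psi=0$. On the shell between these balls, the eigenvalues of $\nabla^2W$ are $A\omega''$ and $A\omega'/\|x\|$. Both are at least $c_KAw^{K+1}$. A choice of $A$ polynomial in $D/\delta$ makes this exceed $[\psi]_2+[\psi]_1^2$, which proves property 4. The functions $\omega',\dots,\omega^{(K)}$ are bounded, so property 5 holds for $W$. ∎

For $R_1\ge1$, define $Q(y)=R_1^2q(\|y\|/R_1)$, where $q''=\chi$ and $q(0)=q'(0)=0$. Then $Q$ is convex and equals $\|y\|^2/2$ on $B_{R_1}$. It satisfies $[Q]_j\le C_KR_1^{2-j}$ for $1\le j\le K$.

Our losses have the form

$$L(x,y)=\kappa+hQ(y)+\big(2\psi(x/R_0)-1\big)a(y)+2\kappa W(x/R_0). \tag{5}$$

Call $(x,y)$ **blind** if $x/R_0\notin X_b$. Near a blind point, $L$ agrees with the function $L_0$ obtained by setting $\psi=0$ in (5).

**Lemma 4.** *Let $a\in C^2(\mathbb R^n)$ be supported in $B_{R_1}$, with $0\le a\le\kappa$, $[a]_2\le\kappa$ and $\nabla a(0)=0$. Let $h\ge9\kappa$ and $f=hQ-a$. Then $f$ and $L$ are convex. With $t=\|y\|$, we have*

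$$L(x,y)\ge\kappa-a(0)+\tfrac h4\min(t^2,t), \tag{6}$$

*and $\min L=L(0)=\kappa-a(0)\ge0$. At blind points, $s(x,y)\ge\vartheta\,\lambda_{\min}(\nabla^2f(y))$.*

*Proof.* Rescaling $x$ preserves convexity, so we check convexity with $R_0=1$. For $y\notin B_{R_1}$, the Hessian of $L$ is that of $hQ+2\kappa W$, which is positive semidefinite.

Let $y\in B_{R_1}$. From $0\le a(y-\nabla a/\kappa)\le a-\|\nabla a\|^2/(2\kappa)$ we get Glaeser's inequality $\|\nabla a\|^2\le2\kappa a$. By property 4, the $x$-block of the Hessian satisfies

$$2a\nabla^2\psi+2\kappa\nabla^2W\succeq a\nabla\psi\nabla\psi^\top.$$

For a direction $(\xi,\zeta)$, put $z=|\langle\nabla\psi,\xi\rangle|$. The second derivative of $L$ in this direction is at least

$$az^2-4\sqrt{2\kappa a}\,z\|\zeta\|+8\kappa\|\zeta\|^2=\big(\sqrt a\,z-2\sqrt{2\kappa}\,\|\zeta\|\big)^2\ge0.$$

Next, $\nabla^2f\succeq\frac h2I$ on $B_{R_1}$, and $f=hQ$ outside this ball. Thus $f$ is convex. Since $\nabla f(0)=0$, we get $f(y)\ge-a(0)+\frac h4\min(t^2,t)$. Together with $L\ge\kappa+f$, this gives (6). Equality holds at the origin because $\psi(0)=W(0)=0$.

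At a blind point, the Hessian is block diagonal, with a positive semidefinite $x$-block and $y$-block $\nabla^2f$. The last claim follows from monotonicity of $N$. ∎

For $k\in\{3,4\}$, put $\alpha=\frac{k-2}{2\,k!}$ and $\nu=\frac k{k!}$. Note that $\nu-2\alpha=2/k!$ and $\nu\le\frac12$.

**Lemma 5.** *For $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)\ge2$ such that, in every dimension, some $a\ge0$ supported in $B_\kappa$ satisfies*

$$a(0)=\alpha,\quad\nabla a(0)=0,\quad\nabla^2a(0)=-\nu I,\quad[a]_k\le1+\delta,\quad[a]_j\le\kappa\ \ (0\le j\le k).$$

*Proof.* The function $a_0$ in (4) has the required derivatives at $0$. It is nonnegative because $z^{k/2}\ge1+\frac k2(z-1)$ for $z\ge0$.

Along a unit-speed line, the fourth derivative of $\|y\|^4$ is $24$. Away from the origin, the third derivative of $\|y\|^3$ is $9c-3c^3\in[-6,6]$, where $c$ is the cosine of the angle between $y$ and the line. The Hessian of $\|y\|^3$ is continuous at the origin. Hence $[a_0]_k\le1$ in both cases.

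Set $a=a_0\cdot\chi(\Lambda^{-1}\log\|y\|)$ with $\Lambda\ge1$. The cutoff equals one on $B_1$. For $\|y\|\ge1$ and $1\le j\le k$, its $j$-th derivative is $O(\Lambda^{-1}\|y\|^{-j})$, while $\|\nabla^{k-j}a_0\|=O(\|y\|^j)$. The Leibniz rule gives $[a]_k\le1+O(1/\Lambda)$. Choose $\Lambda$, and then $\kappa$, large in terms of $\delta$. ∎

**Lemma 6.** *Let $K=k\in\{3,4\}$ and $\lambda=\frac12$. Let $b,D,\delta$ be as in Lemma 3, and suppose $m\le\delta p$. The parameters of (5) can be chosen in terms of $D$ and $\delta$, with $R_0$ polynomial in $D$ for fixed $\delta$, so that $L$ is convex and nonnegative and*

$$[L]_k\le1+2\delta,\qquad [L]_j\le C(\delta)\quad(1\le j<k).$$

*Suppose also that $b(x^\circ)=1$ for some $x^\circ\in B_1$, and let $\theta^\circ=(R_0x^\circ,0)$. Then $L(\theta^\circ)\le\min L+2\alpha$, and every blind point $\theta$ satisfies*

$$F(\theta)-F(\theta^\circ)\ge 2/k!-3\delta, \tag{7}$$

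$$s(\theta)-s(\theta^\circ)\ge2\nu-4\delta\quad\text{if }L(\theta)\le\min L+1. \tag{8}$$

*Proof.* Take $a$ and $\kappa$ from Lemma 5, and let $h=16\kappa^2/\delta^2$. Choose $R_1\ge\kappa$, depending only on $\delta$, so that $h[Q]_3$ and $h[Q]_k$ are at most $\delta/2$. Then Lemma 4 applies.

In the Leibniz bound for $[L]_j$, every term that differentiates $\psi$ or $W$ carries a negative power of $R_0$. By property 5, some $R_0$ polynomial in $D$ makes these terms sum to at most $\delta/2$ for each $1\le j\le k$. Therefore $[L]_j\le h[Q]_j+[a]_j+\delta/2$, which gives the derivative bounds.

At $\theta^\circ$ we have $L\le\kappa+\alpha=\min L+2\alpha$. The Hessian there is block diagonal because $\nabla a(0)=0$. Its $x$-block has norm at most $\delta/2$ by the choice of $R_0$. Its $y$-block is

$$\big(h-(2\psi(x^\circ)-1)\nu\big)I\preceq(h-\nu+\delta)I.$$

Thus

$$s(\theta^\circ)\le\vartheta(h-\nu)+2\delta,\qquad F(\theta^\circ)\le\kappa+\alpha+\tfrac\vartheta2(h-\nu)+\delta. \tag{9}$$

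Now let $\theta$ be blind. Since $\nabla^2f(0)=(h+\nu)I$ and $[f]_3\le2\kappa$, Lemma 4 gives

$$s(\theta)\ge\vartheta(h+\nu)-2\kappa t. \tag{10}$$

For all $t\ge0$ we have $\frac h4\min(t^2,t)-\kappa t\ge-\kappa^2/h\ge-\delta$. Hence (6) and (10) yield

$$F(\theta)\ge\kappa-\alpha+\tfrac\vartheta2(h+\nu)-\delta.$$

Subtracting (9) leaves $\vartheta\nu-2\alpha-2\delta$. Since $\vartheta\ge1-\delta$, this proves (7).

If $L(\theta)\le\min L+1$, then (6) forces $t\le2/\sqrt h=\delta/(2\kappa)$. Now (9) and (10) give $s(\theta)-s(\theta^\circ)\ge2\vartheta\nu-3\delta$, which proves (8). ∎

**Lemma 7.** *Suppose that a random loss $L_u$ agrees with a fixed function $L_0$ outside a closed set $C_u$, and that $\mathbb P[\theta\in C_u]\le\beta$ for every fixed $\theta$. Then a $T$-query optimizer run on $L_u$ outputs a point of $C_u$ with probability at most $(T+1)\beta$.*

*Proof.* Fix the optimizer's randomness and run it on $L_0$. Its queries and output are $T+1$ points that do not depend on $u$. If none lies in $C_u$, then by induction the run on $L_u$ is identical. Apply the union bound. ∎

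### B.2 Proof of Theorem 2

Let $\delta'=\delta/40$ and $m=\lfloor\delta'p\rfloor$. For $p\ge1/\delta'$ we have $m\ge\delta'p/2$. Draw $u$ uniformly from $\{\pm m^{-1/2}\}^m$. Apply Lemma 6 with $\delta'$ and

$$b(x)=2\langle u,x\rangle-1,\qquad D=2,\qquad x^\circ=u. \tag{11}$$

The function $L_0$ does not depend on $u$. A fixed $x$ lies in $X_b$ only if $\|x\|\le2$ and $\langle u,x\rangle\ge\frac12$. By Hoeffding's inequality, this has probability at most $e^{-m/32}$. By Lemma 7, the output is blind except with probability $(T+1)e^{-m/32}$.

To restore the scale, use the losses

$$\tilde L(\theta)=\frac{\rho_kr^k}{1+2\delta'}\,L(\theta/r). \tag{12}$$

For $C$ large, (3) gives $[\tilde L]_j\le\rho_j$ for $1\le j\le k$, and $r\theta^\circ\in B_R$. Since $\lambda=r^2/2$, the objective of $\tilde L$ at $\theta$ is $\frac{\rho_kr^k}{1+2\delta'}F(\theta/r)$. By (7), the excess at a rescaled blind point is at least

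$$\frac{1-36\delta'}{1+2\delta'}\,\Phi_k\ge(1-\delta)\Phi_k.\qquad∎$$

### B.3 Proof of Theorem 3

Take a 3-CNF formula with $M\ge2$ clauses. The standard reduction to CLIQUE gives a graph on $m=3M$ vertices. Its clique number $\mathrm{cl}$ is at most $M$, with equality exactly when the formula is satisfiable. Define

$$U(x)=\|x\|^4+\sum_{\{i,j\}\text{ an edge}}x_i^2x_j^2 .$$

Along a direction $\xi$, the second derivative of $x_i^2x_j^2$ is at least $-4|x_i\xi_i||x_j\xi_j|$. The sum over edges therefore contributes at least $-2\|x\|^2\|\xi\|^2$. The term $\|x\|^4$ contributes at least $4\|x\|^2\|\xi\|^2$, so $U$ is convex.

Motzkin and Straus (1965) proved that the maximum of $\sum_{\text{edges}}z_iz_j$ over the probability simplex is $\frac12(1-1/\mathrm{cl})$. Hence $\max_{B_1}U=\frac32-\frac1{2\,\mathrm{cl}}$. Set

$$b=1+4M^2\Big(U-\frac32+\frac1{2M}\Big).$$

Since $U$ is a homogeneous quartic bounded by $2$ on $B_1$, its derivatives on $B_2$ are bounded by absolute constants. Thus $b$ meets the hypotheses of Lemma 3 with $D=O(M^2)$.

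Apply Lemma 6 with a rational $\delta'\le\delta/40$ and $p=\lceil m/\delta'\rceil$, choosing all constants rational. Divide the loss by $1+2\delta'$, and take $\lambda=\frac12$, $\rho_k=1$ and $R=R_0$. This loss is built in polynomial time from piecewise polynomials, square roots and a logarithm. There are two cases.

- If the formula is unsatisfiable, then $b\le-1$ on $B_1$. So $b\le-1+2wD<0$ on $B_{1+2w}$, and every point is blind.
- If the formula is satisfiable, then $\max_{B_1}b=1$. By (7), every blind point has excess at least $(1-\delta)\Phi_k$.

A point with smaller excess is therefore blind if and only if the formula is unsatisfiable. Blindness of a rational point can be tested in polynomial time. ∎

### B.4 Proof of Theorem 4

Let $m=\lfloor p/2\rfloor$, so that $\vartheta\ge\frac12$. Use Lemma 3 with (11) and $\delta=\frac12$. For $\lambda\le1$, take

$$a(y)=(\|y\|^2-\lambda)^2\chi(\|y\|).$$

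Then $a(0)=\lambda^2$ and $\nabla^2a(0)=-4\lambda I$. Also $[a]_j\le\kappa$ for $0\le j\le K$, where $\kappa$ depends only on $K$. Define $L$ by (5) with $R_1=2$, $R_0=R$ and $h=9\kappa$. By Lemma 4 it is convex and nonnegative. For $1\le j\le K$, the constant $[L]_j$ is bounded in terms of $K$ and $R$ alone.

For $t=\|y\|\le1$ we have $\nabla^2f(y)\succeq(h+4\lambda-12t^2)I$. For $t>1$ we have $\nabla^2f\succeq0$. In both cases,

$$\lambda_{\min}(\nabla^2f(y))\ge h+4\lambda-(h+12)\min(t^2,t).$$

Suppose $\lambda(h+12)\le h/4$. Then Lemma 4 shows that every blind point satisfies

$$F\ge\kappa-\lambda^2+\lambda\vartheta(h+4\lambda).$$

Let $\theta^\circ=(Ru,0)$ and $\psi^\circ=\psi(u)\ge\frac12$. The Hessian at $\theta^\circ$ is block diagonal, and its $x$-block has norm at most $C\lambda^2$, where $C=2[\psi]_2/R^2$. Hence

$$F(\theta^\circ)\le\kappa+(2\psi^\circ-1)\lambda^2+\lambda\vartheta\big(h-4\lambda(2\psi^\circ-1)\big)+C\lambda^3.$$

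The difference between the two bounds is $2\psi^\circ(4\vartheta-1)\lambda^2-C\lambda^3$, which is at least $\lambda^2/2$ for small $\lambda$.

Multiply $L$ by a small constant, independent of $\lambda$ and $p$, so that it satisfies Assumption 1. This multiplies $F$ by the same constant. Lemma 7 with $\beta=e^{-m/32}$ completes the proof. ∎

## C Proof of Corollary 1

**Part (a).** Put $\lambda=r^2/2$, so that $(\epsilon+\Phi_k)/\lambda=2\nu\rho_kr^{k-2}=\Gamma_k$. Let $\theta^\circ$ minimize $s$ on $\Theta_\epsilon$, and let $L^*=\min_{B_R}L$. Fix $\tau\le\epsilon/2$.

Projected gradient descent finds $\theta^-\in B_R$ with $L(\theta^-)\le L^*+\tau$. Define

$$e(\theta)=\big(L(\theta)-L(\theta^-)-\epsilon\big)_+,\qquad A=4\lambda\rho_3R/\epsilon.$$

The function $e$ is convex and vanishes at $\theta^\circ$. Run (2) with a subgradient of $Ae$ added to $g^t$. The resulting directions have norm at most $H=(1+A)\rho_1$. Take $S=\lceil(HR/\tau)^2\rceil$ and $\eta=R/(H\sqrt S)$.

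Telescoping $\|\theta^t-\theta^\circ\|^2$ shows that the inner products of these directions with $\theta^t-\theta^\circ$ average to at most $\tau$. By Lemma 2, a point $\bar\theta$ drawn uniformly from $\theta^0,\dots,\theta^{S-1}$ satisfies

$$\mathbb E[F(\bar\theta)+Ae(\bar\theta)]\le F(\theta^\circ)+\Phi_k+2\tau.$$

Output $\hat\theta=(1-z)\bar\theta+z\theta^-$, where $z=\min\{1,\,2(e(\bar\theta)+\tau)/\epsilon\}$. If $z=1$, then $\hat\theta=\theta^-\in\Theta_\epsilon$. Otherwise, convexity gives

$$L(\hat\theta)-L^*\le(1-z)\big(\epsilon+\tau+e(\bar\theta)\big)+z\epsilon/2\le\epsilon,$$

so again $\hat\theta\in\Theta_\epsilon$.

Since $s$ is $\rho_3$-Lipschitz, $\lambda s(\hat\theta)\le\lambda s(\bar\theta)+A(e(\bar\theta)+\tau)$. Using $L(\theta^\circ)-L(\bar\theta)\le\epsilon$, we obtain

$$\lambda\,\mathbb E[s(\hat\theta)-s(\theta^\circ)]\le\epsilon+\Phi_k+(2+A)\tau.$$

Choose $\tau\le\delta\lambda\Gamma_k/(2+A)$.

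**Part (b).** We have $\epsilon=2\alpha\rho_kr^k$. Under the scaling (12), the loss constraint becomes $L\le\min L+2\alpha(1+2\delta')$. The point $\theta^\circ$ of Lemma 6 satisfies it, and every point that satisfies it has $L\le\min L+1$. By (8) and $2\nu\ge\frac13$, a feasible blind point has excess sharpness at least

$$\frac{1-12\delta'}{1+2\delta'}\,\Gamma_k\ge(1-\delta)\Gamma_k.$$

The probability that the output is not blind was bounded in Section B.2. ∎

## D Proof of Propositions 1 and 2

### D.1 Proof of Proposition 1

*Upper bound.* If $\ell=\sqrt\lambda$, use Theorem 1. Its proof does not involve $\rho_1$, and $\Phi_3<\lambda\rho_3\sqrt\lambda$.

Otherwise, use projected gradient descent to find $\hat\theta\in B_R$ whose loss is within $\tau$ of $\min_{B_R}L$. Since $s$ takes values in $[0,\rho_2]$ and is $\rho_3$-Lipschitz,

$$\mathcal E(\hat\theta)\le\tau+\lambda\min\{\rho_2,\,2\rho_3R\}.$$

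If $\mu>0$, quadratic growth around the constrained minimizer also gives

$$\mathcal E(\hat\theta)\le\tau+\lambda\rho_3\sqrt{2\tau/\mu}+\max_{d\ge0}\big(\lambda\rho_3d-\tfrac\mu2d^2\big).$$

The maximum equals $\lambda^2\rho_3^2/(2\mu)$. Taking $\tau$ small proves the claim.

*Lower bound.* Let $a(z)=-\frac{c_0}2\|z\|^2\chi(4\|z\|)$ on $\mathbb R^p$, with a universal $c_0\in(0,1]$ such that $[a]_2,[a]_3\le1$. Put $d=c_0\ell/4$ and $h=\mu+\rho_3d$. For $u$ uniform on $\{\pm p^{-1/2}\}^p$, define

$$L_u(\theta)=\tfrac h2\|\theta\|^2+\rho_3d^3a(\theta/d-u).$$

Then $\mu I\preceq\nabla^2L_u\preceq\rho_2I$ and $[L_u]_3\le\rho_3$. The minimum of $L_u$ is $L_u(0)=0$.

Outside $C_u=\{\theta:\|\theta/d-u\|\le\frac12\}$ we have $F\ge\lambda h$. At $du\in B_R$ we have $F=\lambda h-c_0\lambda\rho_3d+hd^2/2$. The definition of $\ell$ gives $hd\le c_0\lambda\rho_3/2$. So every point outside $C_u$ has excess at least $\frac34c_0\lambda\rho_3d$.

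Membership in $C_u$ requires $\|\theta/d\|\le\frac32$ and $\langle u,\theta/d\rangle\ge\frac12$. By Hoeffding's inequality, Lemma 7 applies with $\beta=e^{-p/18}$. ∎

### D.2 Proof of Proposition 2

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $L-\lambda G$ is convex. Substituting $\theta'=\theta+z$ and differentiating gives

$$-\nabla G(\theta;\gamma)=\mathbb E_{\pi}\nabla L,\qquad \pi\propto e^{-V},\qquad V=L+\tfrac\gamma2\|\cdot-\theta\|^2.$$

Integration by parts gives $\mathbb E_\pi\langle\nabla V(\theta'),\theta'-\theta\rangle=p$. Hence the 2-Wasserstein distance from the point mass at $\theta$ to $\pi$ is at most $\sqrt{p/\gamma}+\rho_1/\gamma$.

We use Theorem 1 of Dalalyan and Karagulyan (2019). If $V$ is $\gamma$-strongly convex and $\beta$-smooth, then the laws $\pi_J$ of the Langevin algorithm with step $h\le2/(\gamma+\beta)$ satisfy

$$W_2(\pi_J,\pi)\le(1-\gamma h)^JW_2(\pi_0,\pi)+1.65\,(\beta/\gamma)\sqrt{hp}.$$

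Take $\beta=\gamma+\rho_2$. Polynomially many gradients then produce a sample $\theta'$ whose law is within $\tau/(4R\lambda\rho_2)$ of $\pi$.

The vector $\nabla L(\theta)+\lambda\nabla L(\theta')$ has norm at most $(1+\lambda)\rho_1$. It estimates $\nabla(L-\lambda G)$ with bias at most $\tau/(4R)$. After $S$ steps, averaged projected stochastic gradient descent therefore has expected error at most

$$\frac{(1+\lambda)\rho_1R}{\sqrt S}+\frac\tau2 .$$

Take $S=\lceil4(1+\lambda)^2\rho_1^2R^2/\tau^2\rceil$. ∎
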